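# Exact Blind Community Detection from Local Dynamics on Multiple Graphs: Sharp Thresholds at Every Order $n^\rho\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many node signals are needed to recover the communities of a graph model when no edge is observed. Each signal is produced on a fresh graph from a planted partition model with $n$ nodes, a fixed number of equal communities, and bounded expected degree. The dynamics can be any finite-range rule, linear or not, read through a noisy finite-alphabet sensor. Either no polynomial number of signals suffices, or exact recovery has a sharp threshold at $(8/J)\,n^\rho\log n$, where $\rho$ is a positive integer and $J$ is a constant. Every positive integer occurs. Inside the critical window, the optimal success probability converges to a profile that depends only on the number of communities. For $\rho=1$ we give $J$ in closed form and attain the threshold in polynomial time, knowing neither the dynamics nor the number of communities. Every nonconstant polynomial graph filter with white Gaussian input on an assortative model has $\rho=1$ after suitable noisy quantization. Our algorithm then needs strictly fewer signals than a covariance rule that is told all labels but one.

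## I. Introduction

In many networked systems, the state of each agent can be measured, while the links are hidden and change between measurements. What persists is a coarse organization into communities. Roddenberry, Schaub, Wai, and Segarra [1] modeled this situation by filtering white noise on independent draws of a planted partition model (PPM). They showed that spectral clustering of the sample covariance can recover the communities exactly.

Their work raises two basic questions. How many signals are actually necessary? Is the covariance the right statistic? These questions also apply to epidemics, opinion dynamics, and other nonlinear processes, for which the covariance may carry no information.

In this paper, *we find the sharp sample complexity of exact blind community detection for every finite-range dynamics with a noisy finite-alphabet readout on a PPM of bounded expected degree*.

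### A. Related literature

The closest work is [1] and its conference version [2]. Let $c_1$ and $c_2$ be the covariances of two nodes in the same and in different communities, and let $c_3$ be the variance. For bounded signals with $c_3>c_1>c_2\ge0$, the guarantee in [1] asks for $\widetilde\Omega((c_1-c_2)^{-2})$ signals. At bounded expected degree this is at least of order $n^2$, and no lower bound is given. Covariance methods on a single hidden graph are studied in [3], [4].

For an observed graph, the sharp exact recovery threshold is due to [5], [6]. For node observations, results are available in specific models. They include optimal orders for the Ising blockmodel [7], a sharp threshold for Ising samples on one graph [8], and near-optimal rates for interacting binary chains [9]. Han and Niles-Weed [10] prove a related $O(1/n)$ bound on the squared distance between permutation mixtures that differ in one component.

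Our proofs use Good's cumulant formula [11], cumulant methods for Edgeworth expansions [12], and Lindeberg's method for maxima [13]. Following a coarse spectral step by nodewise refinement is also a familiar idea [6], [14].

### B. Contributions and outline

First, we show that the information separating two neighboring partitions decays like an integer power of $n$, unless it decays faster than every power (Theorem 1). Second, we find the resulting threshold and its critical window (Theorem 2). Third, we attain the threshold efficiently and without model knowledge when $\rho=1$ (Theorem 3). For $\rho\ge2$, our upper bound uses maximum likelihood with a known model.

Sections II and III give the model and algorithms. Section IV states the results, and Sections V–VII prove the theorems. Section VIII discusses what remains open.

## II. Preliminaries: Local Dynamics and Random Graph Models

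**General notation.** Constants $c,C>0$ may depend on the model and may change from line to line. The notation $\tilde O$ hides fixed powers of $\log n$, and "w.h.p." means with probability tending to one. Matrix norms are operator norms unless marked otherwise.

**Planted partition model.** Fix $k\ge2$ and $a,b>0$, and let $n=kN$. A *labeling* is a map $g:[n]\to[k]$ whose communities $C_r=g^{-1}(r)$ all have size $N$. Two nodes are joined independently, with probability $a/n$ within a community and $b/n$ otherwise. We write $d=(a+(k-1)b)/k$.

**Local dynamics.** Nodes receive i.i.d. inputs $w_i$ in an arbitrary space, independently of the graph. Given the graph and the inputs, they emit independent symbols $y_i\in[q]$, where $q\ge2$. The conditional law of $y_i$ is a fixed, isomorphism-invariant, measurable function of the radius-$T$ ball around $i$ and the inputs in that ball.

Examples include quantized outputs of polynomial graph filters and finitely many steps of an epidemic or voter model. Inputs and symbols may be tuples, so each graph may be excited a fixed number of times.

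We write $\iota(y)\in\{0,1\}^{q-1}$ for the vector of indicators of the first $q-1$ symbols.

## III. Problem Statement and Algorithms

### A. System model and problem statement

Let $P_g$ be the law of $y\in[q]^n$, averaged over the graph and the inputs. We observe $m$ independent signals $y^{(1)},\dots,y^{(m)}$ from $P_g$.

**Problem 1 (Model order selection).** Find $k$.

**Problem 2 (Partition recovery).** Find $g$ exactly, up to renaming the communities.

Let $p_n(m)$ be the largest probability of solving Problem 2 when $g$ is uniformly random and the model is known.

### B. Proposed blind identification algorithms

Put $m_0=\lceil n\sqrt{\log n}\rceil$ and $Q=I-\mathbf 1\mathbf 1^\top/n$.

**Algorithm 1 (Model order and coarse partition).** Use the first $m_0$ signals.

1. For each sum $u$ of two standard basis vectors of $\mathbb R^{q-1}$, possibly equal, let $\hat C_u$ be the empirical second-moment matrix of the vectors $Q\,(u^\top\iota(y_i^{(\ell)}))_{i\le n}$. Set $M_u=\hat C_u-\frac{\operatorname{tr}\hat C_u}{n-1}Q$.
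2. Take the $M_u$ of largest norm. Let $\hat\Pi$ project onto its eigenspaces with eigenvalues of modulus above $\|M_u\|/2$. Set $\hat k=1+\operatorname{rank}\hat\Pi$.
3. For $s=1,\dots,\hat k$, pick an unassigned node $i$ uniformly at random. Let $\hat C_s$ consist of the unassigned nodes $j$ with $\hat\Pi_{ij}>0$.
4. Let $\hat B$ be the symmetric matrix with $u^\top\hat Bu=\operatorname{tr}(\hat\Pi M_u)/(\hat k-1)$ for all $u$ in step 1. Let $\hat\mu,\hat V$ be the empirical mean and covariance of all the $\iota(y_i^{(\ell)})$.

**Algorithm 2 (Partition recovery).** Use the remaining signals, keeping at most $n^2$ of them. Let $\bar\iota^{(\ell)}_{s,i}$ be the average of $\iota(y_j^{(\ell)})$ over $j\in\hat C_s\setminus\{i\}$. Output
$$\hat g_i=\arg\max_s\sum_\ell\big(\iota(y_i^{(\ell)})-\hat\mu\big)^\top\big[\hat V^{-1}-(\hat V+\hat B)^{-1}\big]\,\bar\iota^{(\ell)}_{s,i}.$$

## IV. Main Results

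**Assumption 1.** There is $\eta>0$ such that, given any graph and inputs, each node emits each symbol with probability at least $\eta$.

By Lemma 2 below, the law of $y_i$ converges to some $\nu$. Let $\mu,V$ be the mean and covariance of $\iota$ under $\nu$, and set $f=V^{-1/2}(\iota-\mu)$.

For distinct nodes, the moment $\mathbb E\prod_{t\le j}f_{\alpha_t}(y_{i_t})$ depends on the nodes only through their labels. Let $\delta_j(n)$ be the largest change in such a moment when the labels change and $\alpha_1,\dots,\alpha_j$ are held fixed. By Lemma 2, either $\delta_j(n)=\Theta(n^{-\gamma_j})$ for an integer $\gamma_j$, or $\delta_j(n)$ decays faster than every power. In the latter case put $\gamma_j=\infty$. Define
$$\rho=\inf_{j\ge1}\,(2\gamma_j-j+1).\tag{1}$$

Let $C_{\rm in}$ and $C_{\rm out}$ be the matrices $\operatorname{Cov}(f(y_i),f(y_j))$ for distinct nodes in the same and in different communities. By Lemmas 1 and 2, the symmetric matrix
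$$K=\lim_{n\to\infty} N\,(C_{\rm in}-C_{\rm out})$$
exists. Finally, let $D_n=\mathrm{KL}(P_g\|P_{g'})$, where $g'$ is obtained from $g$ by a *swap* of two nodes from different communities.

**Theorem 1.** *Under Assumption 1, $\rho\in\{1,2,\dots,\infty\}$, and the following hold.*

1. *If $\rho<\infty$, then $n^\rho D_n$ converges to a constant $J\in(0,\infty)$.*
2. *We have $I+K\succ0$, and $\rho=1$ if and only if $K\neq0$. In that case*
$$J=2k\tau,\qquad \tau=\operatorname{tr}\big[K^2(I+K)^{-1}\big].$$
3. *If $\rho=\infty$ and $m$ is polynomial in $n$, then $\max_{g,g'}\mathrm{TV}(P_g^{\otimes m},P_{g'}^{\otimes m})\to0$.*

Place independent mean-one exponential variables $E_{rs}$ on the ordered pairs $r\ne s$ in $[k]$. Let $W_k$ be the smallest geometric mean of these variables along a directed cycle.

**Theorem 2.** *Suppose Assumption 1 holds and $\rho<\infty$. If $x\in\mathbb R$ and*
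$$m=\frac{8n^\rho}{J}\Big(\log n-\tfrac12\log\log n+x+o(1)\Big),\tag{2}$$
*then*
$$p_n(m)\to\mathbb P\Big(W_k>\frac{e^{-x}}{2k\sqrt\pi}\Big).$$
*In particular, let $m^\star=8n^\rho\log n/J$ and fix $\epsilon>0$. Then $p_n(m)\to1$ for $m\ge(1+\epsilon)m^\star$, and $p_n(m)\to0$ for $m\le(1-\epsilon)m^\star$.*

**Theorem 3.** *Suppose Assumption 1 holds and $K\ne0$. If*
$$m\ge(1+\epsilon)\frac{4n\log n}{k\tau}=(1+\epsilon)m^\star$$
*for a fixed $\epsilon>0$, then Algorithms 1 and 2 solve Problems 1 and 2 w.h.p.*

### A. Examples

**Proposition 1.** *If $a\ne b$, every positive integer is the exponent $\rho$ of some binary local dynamics satisfying Assumption 1.*

*Proof.* Fix $r\ge2$. Give each node a uniform sign $w_i$ and an independent uniform number in $[0,1]$. In a component with exactly $r$ nodes, order the nodes cyclically by these numbers and set $x_i=w_iw_{\mathrm{next}(i)}$. Elsewhere set $x_i=w_i$. Output $x_i$, flipped with probability $\eta\in(0,1/2)$. This rule has range $r$, and
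$$\mathbb E\prod_{i\in S}y_i=(1-2\eta)^{|S|}\,\mathbb P(S\text{ is a union of components of size }r).$$
Thus $\gamma_j=\infty$ unless $j=lr$ for some $l$, and $\gamma_{lr}\ge l(r-1)$.

For $|S|=r$, the probability is asymptotic to $n^{1-r}e^{-rd}$ times a sum over the spanning trees of $S$, with each edge weighted by $a$ or $b$. Start with equal labels and change one of them. Every tree weight moves strictly in the same direction, so $\gamma_r=r-1$. Now (1) gives $\rho=r-1$. ∎

Next consider the signals of [1]. Let $x=h(\mathbf S)w$, where $h$ is a polynomial, $\mathbf S$ is the adjacency or Laplacian matrix, and $w\sim\mathcal N(0,I)$. A *front end* quantizes each $x_i$ into finitely many intervals. It then replaces the result by a uniform symbol with some positive probability, so that Assumption 1 holds. Put
$$\lambda=\lim N(c_1-c_2)/c_3,\qquad \psi(\lambda)=\lambda^2/(1+\lambda).$$
The *oracle covariance rule* sees the unquantized signals and classifies each node knowing all other labels. It picks the community with the largest average sample covariance with that node, or the smallest if $\lambda<0$.

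**Proposition 2.** *Let $a>b>0$ and let $h$ be nonconstant. Then $\lambda>-1$, and some front end has $\rho=1$ and $\tau>\psi(\lambda)$. If $m=\lfloor\alpha n\log n\rfloor$ with $\alpha>0$ fixed and $\alpha k\psi(\lambda)<4$, then the oracle covariance rule misclassifies some node w.h.p.*

The proof is in the Appendix. The gain can be arbitrarily large. For $h(\mathbf S)=\mathbf A$ and $\Delta=(a-b)/k\to0$ at fixed $d$, the constant multiplying $n\log n$ is $\Omega(\Delta^{-4})$ for the covariance rule and $O(\Delta^{-2})$ for our algorithm.

## V. Proof of Theorem 1

We first control the cumulants of one signal. We then expand its log-likelihood to all orders and isolate the first term that depends on the labeling.

### A. Cumulants of a single signal

**Lemma 1.** *If $|\phi_t|\le1$ and $i_1,\dots,i_j$ take $D$ distinct values, then*
$$|\operatorname{cum}(\phi_1(y_{i_1}),\dots,\phi_j(y_{i_j}))|\le(Cj)^{Cj}n^{1-D}.$$
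*Consequently, for fixed $i_1$, these bounds sum over $i_2,\dots,i_j$ to at most $(Cj)^{Cj}$, after enlarging $C$.*

*Proof.* Absorb the sensor randomness into the inputs. Take $j$ independent copies $y^1,\dots,y^j$ of the system, and let $\omega$ be a primitive $j$th root of unity. Good's formula [11] reads
$$\operatorname{cum}=\frac1j\,\mathbb E\prod_{t=1}^j\sum_{c=1}^j\omega^c\phi_t(y^c_{i_t}).\tag{3}$$
It holds because the $j$ sums have vanishing joint cumulants of every order below $j$.

Condition on the union of the $j$ graphs. The sets of copies containing each edge are then independent, and their laws are invariant under permutations of the copies.

Suppose the indices split into two nonempty groups at distance greater than $2T$ in the union. The two partial products in (3) are then conditionally independent. A cyclic shift of the copies preserves the law of a partial product with $s<j$ factors and multiplies it by $\omega^s\neq1$. Its conditional mean is therefore zero.

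If no such split exists, the union contains a tree on $v\le(2T+1)j$ vertices that includes all $D$ nodes. This has probability at most $\sum_v n^{v-D}v^{v}(Cj/n)^{v-1}$. The product in (3) has modulus at most $j^j$, which gives the first claim. For the second, at most $j^jn^{D-1}$ tuples with a given $i_1$ have $D$ distinct values. ∎

**Lemma 2.** *For a fixed number of distinct nodes with given labels, every joint probability of their symbols has an asymptotic expansion to all orders in nonnegative integer powers of $1/n$.*

*Proof.* Let $F$ be the rooted, labeled isomorphism type of the subgraph induced within distance $T$ of these nodes. It determines the joint law of their symbols. Let $v$ be its number of vertices, and let $\sigma\ge0$ be its number of edges minus its number of non-root vertices.

Counting embeddings gives
$$\mathbb P(F)=c_F\,n^{-\sigma}\varphi_F(1/n),\qquad\varphi_F(0)=1.$$
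Here $\varphi_F(z)$ is a product of the following factors, with $\Omega\in\{a,b\}$:

- at most $v$ factors $1-klz$ with $l\le v$;
- $O(v^2)$ factors $(1-\Omega z)^{\pm1}$;
- at most $kv$ factors $e^{\Omega/k}(1-\Omega z)^{1/(kz)}$.

Hence $\log\varphi_F$ is analytic and uniformly bounded for $|z|\le c/v^2$. The $l$th Taylor coefficient of $\varphi_F$ is thus $O(v^{2l})$. For $v\le n^{1/3}$, truncation at order $R$ has relative error $O((v^2/n)^{R+1})$.

By comparison with a branching process, all moments of $v$ are bounded uniformly in $n$. So $v>n^{1/3}$ is negligible to all orders. Given a breadth-first forest, the unqueried pairs among its vertices are independently edges, each with probability $O(1/n)$. Therefore $\mathbb E[v^p;\sigma\ge l]=O(n^{-l})$ for all fixed $p,l$.

This bound discards the types with $\sigma>R$. By Fatou's lemma it also gives $\sum_{F:\sigma=l}c_Fv^p<\infty$. We may thus sum the Taylor expansions over $F$. ∎

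### B. Expansion of the likelihood

Define $Z=(Z_1,\dots,Z_k)$ by
$$Z_r=n^{-1/2}\sum_{i\in C_r}f(y_i).$$
By Lemmas 1 and 2, $\mathbb EZ=O(n^{-1/2})$, and each cumulant of order $j$ is $n^{1-j/2}$ times an expansion in nonnegative powers of $1/n$. Thus $Z$ converges to a centered Gaussian vector $Z^\infty$, and each moment converges at rate $O(n^{-1/2})$.

The covariance $\Sigma$ of $Z^\infty$ is positive definite. Indeed, Assumption 1 bounds the conditional covariance of $Z$, given the graph and inputs, from below.

**Proposition 3.** *There are polynomials $\Phi_0,\Phi_1,\dots$, invariant under permutations of $Z_1,\dots,Z_k$, such that for all fixed $A$ and $R$,*
$$\log\frac{P_g(y)}{\nu^{\otimes n}(y)}=\sum_{l=0}^Rn^{-l/2}\Phi_l(Z)+\tilde O(n^{-(R+1)/2})\tag{4}$$
*uniformly on $|Z|^2\le A\log n$. Moreover, for every $R$ there is $A$ with $P_g(|Z|^2>A\log n)=O(n^{-R})$.*

*Proof.* The vector $Z$ is an affine image of the symbol counts $(\sum_{i\in C_r}\iota(y_i))_r\in\mathbb Z^p$, where $p=k(q-1)$. Condition on the graph and inputs. Assumption 1 then bounds the characteristic function of the counts by $e^{-cn|\vartheta|^2}$ on $[-\pi,\pi]^p$. In Fourier inversion for $Z$, frequencies of norm above $\log n$ therefore contribute less than any power of $n$.

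For the remaining frequencies, fix a unit vector $u$ and let $\kappa_j$ be the cumulants of $X=u\cdot Z$. Put
$$M=2\lceil\log^3n\rceil,\qquad G(z)=\exp\sum_{j=1}^M\kappa_jz^j/j!.$$
Lemma 1 gives $|\kappa_j|\le n^{1-j/2}(CM)^{Cj}$ for $j\le M$, while $\kappa_1$ and $\kappa_2$ are bounded. Hence $|G(z)|\le e^{C\log^2n}$ for $|z|\le2\log n$.

Up to order $M$, the Taylor coefficients of $G$ equal $\mathbb EX^j/j!$. Cauchy's estimate therefore bounds both the Taylor tail of $G$ and the remainder $|s|^M\mathbb EX^M/M!$ of the characteristic function. For $|s|\le\log n$ we get
$$|\mathbb Ee^{\mathrm isX}-G(\mathrm is)|\le3\cdot2^{-M}e^{C\log^2n},$$
which is again smaller than any power of $n$.

The terms with $j>R+2$ contribute $\tilde O(n^{-(R+1)/2})$ to $\log G(\mathrm is)$. Insert the expansions of the other cumulants, expand the exponential around its Gaussian part, and invert. Uniformly over lattice points $z$,
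$$P_g(Z=z)=c_0n^{-p/2}\Big[\varphi_\Sigma(z)\Big(1+\sum_{l=1}^Rn^{-l/2}\pi_l(z)\Big)+O(n^{-R/2})\Big].\tag{5}$$
Here $\varphi_\Sigma$ is the Gaussian density, and the polynomials $\pi_l$ do not depend on $R$. Summing (5) over the at most $(n+1)^p$ values of $Z$, with a sufficiently high order, gives the tail bound.

On $|z|^2\le A\log n$ we have $\varphi_\Sigma(z)\ge cn^{-CA}$. Using (5) to a high enough order thus gives an expansion of $\log P_g(Z=z)$ to any prescribed accuracy. The same argument applies to $\nu^{\otimes n}$. Both measures are uniform given the counts, so their ratio at $y$ equals the ratio of their probabilities for $Z$. Subtracting the two expansions gives (4). Every step respects permutations of the communities. ∎

The sum $Z_1+\dots+Z_k$ is the same for every labeling. Let $\rho'$ be one plus the first index $l$ for which $\Phi_l$ is not a function of this sum, with $\rho'=\infty$ if there is none. For finite $\rho'$, put
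$$\Phi=\Phi_{\rho'-1},\qquad\Psi_{rs}=\nabla_{Z_s}\Phi-\nabla_{Z_r}\Phi,\qquad J=\mathbb E|\Psi_{rs}(Z^\infty)|^2\quad(r\neq s).\tag{6}$$
By symmetry, $J$ does not depend on the pair. It is positive, since otherwise $\Phi$ would be a function of the sum. Also, $\Psi_{rs'}-\Psi_{rs}=\Psi_{ss'}$ gives $\mathbb E\,\Psi_{rs}\cdot\Psi_{rs'}=J/2$ for distinct $r,s,s'$.

Choose $A$ with $P_g(|Z|^2>\frac A2\log n)=O(n^{-10\rho'})$, and let $\mathcal G=\{|Z|^2\le A\log n\}$. Let $\bar f_r$ be the average of $f(y_i)$ over $C_r$. For $i\in C_r$ and $s\ne r$, define
$$\xi_{is}=n^{-\rho'/2}\,\Psi_{rs}(Z)\cdot(f(y_i)-\bar f_r)\,\mathbf 1_{\mathcal G}.$$

Given $Z$, the communities carry independent uniform arrangements of their symbols. On $\mathcal G$, the conditional covariance of $f(y_i)$ is $I+\tilde O(n^{-1/2})$. So the $\xi_{is}$ are centered and bounded by $\tilde O(n^{-\rho'/2})$, and
$$\mathbb E\,\xi_{is}\xi_{is'}=n^{-\rho'}\Big(\tfrac J2(1+\mathbf 1_{s=s'})+\tilde O(n^{-1/2})\Big).\tag{7}$$
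Since $\sum_{i\in C_r}\xi_{is}=0$, the covariance for two distinct nodes of one community is $-1/(N-1)$ times (7). Across communities it is zero.

**Lemma 3.** *Let $\rho'<\infty$, let $g'$ differ from $g$ on a set $\mathcal M$ of size $t\le n^{1/10}$, and put $L=\log(P_{g'}/P_g)$. Then*
$$L\mathbf 1_{\mathcal G}=\sum_{i\in\mathcal M}\xi_{ig'_i}+\tilde O(t^2n^{-(\rho'+1)/2}),\tag{8}$$
$$\mathbb E_gL\mathbf 1_{\mathcal G}=-\tfrac12tJn^{-\rho'}+\tilde O(t^3n^{-\rho'-1/2}).\tag{9}$$

*Proof.* Let $Z'$ be the statistic for $g'$. Moving $i$ from $r$ to $s$ transfers $n^{-1/2}f(y_i)$ from $Z_r$ to $Z_s$, so $|Z'-Z|\le Ct/\sqrt n$. Subtract the two expansions (4) with $R=\rho'$. The terms with $l<\rho'-1$ cancel exactly. Taylor's formula and $\bar f_r=\tilde O(n^{-1/2})$ give (8).

By (7) and (8),
$$\mathbb E_gL^2\mathbf 1_{\mathcal G}=n^{-\rho'}\big(tJ+\tilde O(t^3n^{-1/2})\big),$$
and $L=\tilde O(tn^{-\rho'/2})$ on $\mathcal G$. Since $|Z'-Z|=o(1)$, we also have $\mathbb E_ge^L\mathbf 1_{\mathcal G}=P_{g'}(\mathcal G)=1-O(n^{-10\rho'})$. Expanding $e^L$ to second order gives (9). ∎

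### C. Establishing Theorem 1

Let $g'$ swap $1\in C_r$ and $2\in C_s$. Then $P_{g'}(y)$ equals $P_g$ evaluated at $y$ with two symbols exchanged. Assumption 1 therefore gives $\eta^2\le P_{g'}/P_g\le\eta^{-2}$. If $\rho'<\infty$, Lemma 3 yields
$$D_n\sim Jn^{-\rho'},\qquad\chi^2(P_{g'}\|P_g)\sim2Jn^{-\rho'}.\tag{10}$$
If $\rho'=\infty$, Proposition 3 shows that this $\chi^2$ divergence decays faster than every power. Any two labelings are joined by at most $n$ swaps. Parts 1 and 3 therefore follow once we show $\rho=\rho'$.

*Proof that $\rho\ge\rho'$.* Consider
$$Y=n^{-(j-1)/2}f_{\alpha_1}(y_1)\sum\prod_{t=2}^jf_{\alpha_t}(y_{i_t}),$$
where the sum is over distinct nodes outside $\{1,2\}$ with prescribed labels. By inclusion–exclusion, $Y$ is a polynomial of bounded degree in $Z$ with bounded random coefficients. Thus $\mathbb E_gY^2=O(1)$.

The difference $\mathbb E_{g'}Y-\mathbb E_gY$ is $\Theta(n^{(j-1)/2})$ times the change in a $j$-node moment when one label changes. Apply Cauchy–Schwarz and (10), and change labels one at a time. This gives $n^{j-1}\delta_j^2=O(n^{-\rho'})$. When $\rho'=\infty$, the bound holds with every exponent.

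*Proof that $\rho\le\rho'$.* Let $\rho'<\infty$ and take $Y=\Psi_{rs}(Z)\cdot(f(y_1)-f(y_2))$. By (7) and (8),
$$\mathbb E_{g'}Y-\mathbb E_gY=\mathbb E_g(e^L-1)Y\sim2Jn^{-\rho'/2}.$$
Expand $Y$ in the orthonormal basis $\prod_{i\in S}f_{\alpha_i}(y_i)$ of $L^2(\nu^{\otimes n})$. Its norm is bounded, and only sets of size at most a fixed $j_0$ occur. A basis function changes its mean only if $S$ meets $\{1,2\}$. Cauchy–Schwarz gives $n^{-\rho'}\le C\sum_{j\le j_0}n^{j-1}\delta_j^2$, as needed.

*Proof of part 2.* Put $\bar Z=k^{-1}\sum_rZ_r$. In the Gaussian limit, the contrasts $(Z_r-\bar Z)_r$ are independent of $\bar Z$. Their covariance is
$$k^{-1}(I_k-\mathbf 1\mathbf 1^\top/k)\otimes(I+K).$$
Hence $I+K\succ0$. Under $\nu^{\otimes n}$ the same description holds with $K=0$. Up to a function of $\bar Z$, it follows that
$$\Phi_0=\frac k2\sum_r(Z_r-\bar Z)^\top\Xi\,(Z_r-\bar Z),\qquad\Xi=I-(I+K)^{-1}.$$
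So $\rho=1$ exactly when $K\ne0$. In that case $\Psi_{rs}=k\,\Xi(Z_s-Z_r)$. Since $Z^\infty_s-Z^\infty_r$ has covariance $2(I+K)/k$, (6) gives $J=2k\tau$. ∎

## VI. Proof of Theorem 2

Maximum likelihood is optimal under the uniform prior. Thus $p_n(m)$ lies between the probabilities that the true partition is a strict and a weak maximizer. We first exclude distant partitions, and then reduce the nearby ones to a problem about cycles.

Assume (2), and put $v=mJn^{-\rho}$. For each competitor $g'$, name its communities so as to minimize the number $t$ of nodes on which it differs from $g$.

### A. Distant partitions

Let $H^2=1-\sum_y\sqrt{P_g(y)P_{g'}(y)}=\frac12\mathbb E_g(1-e^{L/2})^2$.

**Lemma 4.** *There are $\delta,c>0$ such that, for large $n$,*
$$H^2\ge\begin{cases}0.95\,tJ/(8n^\rho),&n^{1/10}<t\le\delta n,\\ cn^{1-\rho},&t>\delta n.\end{cases}$$

*Proof.* By passing to subsequences, it suffices to treat two cases.

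*Case 1: $t\to\infty$ and $t/n\to0$.* Put $U=\sqrt{n/t}\,(Z'-Z)$. By Lemma 1, $(Z,U)$ is asymptotically a centered Gaussian vector, with cross-covariance $O(\sqrt{t/n})$. The covariance of $U$ is
$$\frac1t\sum_{i\in\mathcal M}(e_{g'_i}-e_{g_i})(e_{g'_i}-e_{g_i})^\top\otimes I+o(1),$$
which we may assume converges. By (4), $L/\sqrt{tn^{-\rho}}$ converges in law to $\nabla\Phi(Z^\infty)\cdot U^\infty$. The two limits $Z^\infty$ and $U^\infty$ are independent, so this variable has second moment $J$. Fatou's lemma gives $\liminf n^\rho H^2/t\ge J/8$.

*Case 2: $t/n$ has a positive limit.* We may assume that the matrix $(|C_r\cap C'_s|/N)_{rs}$ converges. Its limit is doubly stochastic and is not a permutation matrix. So some column $s$ has positive entries in two rows $r\ne r'$.

Put $\zeta_{rs}=n^{-1/2}\sum_{i\in C_r\cap C'_s}f(y_i)$. These vectors have a joint Gaussian limit. It vanishes on cells of zero mass and, by Assumption 1, is nondegenerate on the others. The row sums of $\zeta$ form $Z$, and its column sums form $Z'$. By (4), $n^{(\rho-1)/2}L$ converges in law to the polynomial $\Phi(Z')-\Phi(Z)$ evaluated at the limiting $\zeta$.

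Adding a vector to $\zeta_{r's}$ and subtracting it from $\zeta_{rs}$ leaves $Z'$ unchanged. If the polynomial vanished identically, we would therefore have $\Psi_{rr'}\equiv0$, contradicting $J>0$. Fatou's lemma now gives $\liminf n^{\rho-1}H^2>0$. ∎

A given competitor has likelihood at least that of $g$ with probability at most $e^{-mH^2}$. The probability that this happens for some competitor with $t>n^{1/10}$ is thus at most
$$\sum_{t>n^{1/10}}(ekn/t)^tn^{-0.94t}+k^ne^{-cn\log n}=o(1).$$

### B. Nearby partitions

Define $X_{is}=\sum_{\ell\le m}\xi^{(\ell)}_{is}-v/2$.

**Lemma 5.** *W.h.p., uniformly over all competitors with $t\le n^{1/10}$,*
$$\sum_{\ell\le m}L(y^{(\ell)})=\sum_{i\in\mathcal M}X_{ig'_i}+o(1).$$

*Proof.* All signals lie in $\mathcal G$ w.h.p. For a fixed competitor, the remainders in (8) are independent across signals. By (9), their sum has mean $-tv/2+\tilde O(n^{-1/5})$. The squares of their bounds sum to $\tilde O(t^4/n)=\tilde O(n^{-3/5})$.

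By Hoeffding's inequality, a deviation of $n^{-1/20}$ has probability at most $\exp(-n^{2/5})$. There are at most $\exp(Cn^{1/10}\log n)$ such competitors, so a union bound finishes the proof. ∎

We use the following form of Lindeberg's method; compare [13].

**Lemma 6.** *Let $Y_1,\dots,Y_m$ be i.i.d. centered vectors of dimension $O(n)$ with $m\,\mathbb E\|Y_1\|_\infty^3\le n^{-c}$. Take the maxima of $\sum_\ell Y_\ell$ over a fixed number of coordinate sets. Their joint law is within $o(1)$, in bounded-Lipschitz distance, of the law obtained from Gaussian vectors with the same covariance.*

*Proof.* Replace each maximum by $\beta^{-1}\log\sum_ie^{\beta z_i}$ with $\beta=\log^2n$. This changes it by $o(1)$. After composition with a test function having three bounded derivatives, the third derivative in direction $z$ is $O(\beta^2\|z\|_\infty^3)$.

Replace the summands by Gaussian ones, one at a time. Terms of orders one and two cancel. The cubed sup norm of a Gaussian summand has mean at most $C(\log n)^{3/2}\,\mathbb E\|Y_1\|^3_\infty$. The total error is thus $\tilde O(n^{-c})$. ∎

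*Concluding the proof.* Put $M_{rs}=\max_{i\in C_r}X_{is}$. Lemma 6 applies, since $m\,\tilde O(n^{-3\rho/2})=\tilde O(n^{-\rho/2})$.

In the Gaussian version, different communities are independent. Within a community, (7) lets us write $X_{is}=Y_{is}-\bar Y_s-v/2$. Here the vectors $Y_i$ are i.i.d. centered Gaussians with variances $v+o(1)$ and covariances $v/2+o(1)$. Their average $\bar Y$ tends to zero in probability.

For fixed $u$, the Gaussian tail estimate and (2) give
$$N\,\mathbb P(Y_{is}-v/2>u)\sim\frac{2N}{\sqrt{2\pi v}}\,e^{-v/8-u/2}\to\Lambda e^{-u/2},\qquad\Lambda=\frac{e^{-x}}{2k\sqrt\pi}.$$
For $s\ne s'$, the sum $Y_{is}+Y_{is'}$ has variance $3v+o(1)$. A node therefore exceeds two such levels with probability $O(e^{-v/6})=o(1/n)$. It follows that the $M_{rs}$ converge jointly to the independent variables $2\log(\Lambda/E_{rs})$.

Both $g$ and $g'$ have communities of size $N$. So the moves $g_i\to g'_i$ decompose into simple directed cycles on $[k]$. Give the arc $r\to s$ weight $M_{rs}$, and let $M^\star$ be the largest weight of a simple cycle. Fix $\epsilon>0$, and work on the event of Lemma 5 with $n$ large.

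- If $M^\star<-\epsilon$, every nearby competitor has smaller likelihood than $g$.
- If $M^\star>\epsilon$, move the maximizing nodes along the best cycle. They lie in distinct communities, so this produces a labeling with larger likelihood than $g$.

The limit of $M^\star$ has no atom at zero, and it is negative exactly when $W_k>\Lambda$. This proves the limit formula. The threshold follows because $p_n(m)$ is nondecreasing in $m$. ∎

## VII. Proof of Theorem 3

### A. Proof of Theorem 3 (Problem 1)

We use the following case of [15, Theorem 1.2]. Let $X\in\mathbb R^n$ be centered, with $|X|\le C\sqrt n$ almost surely and $\mathbb E|X\cdot z|^6\le C$ for all unit vectors $z$. For each $\delta>0$, with probability at least $1-\delta$, the empirical second-moment matrix of $m_0\ge n$ copies is within
$$C_\delta(\log\log n)^2(n/m_0)^{1/6}$$
of $\mathbb EXX^\top$. For our $m_0$, this bound is $o(1)$.

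Take $X=Q(u^\top\iota(y_i))_i$. It is centered because all nodes have the same marginal. By Lemma 1 and the AM–GM inequality, the $j$th cumulant of $X\cdot z$ is at most $C_j\sum_i|(Qz)_i|^j\le C_j$ in modulus for $j\ge2$. The hypotheses therefore hold.

Let $\Pi_{ij}=(k\mathbf 1_{g_i=g_j}-1)/n$, which is a projection of rank $k-1$. Put $B=V^{1/2}KV^{1/2}$. The block structure of the covariance gives
$$\mathbb EXX^\top=(u^\top Vu)\,Q+(u^\top Bu)\,\Pi+o(1)$$
in operator norm. Hence $\|M_u-(u^\top Bu)\Pi\|\to0$ in probability.

Since $B\neq0$, some $u$ has $u^\top Bu\ne0$. Weyl's inequality gives $\hat k=k$ w.h.p., and the Davis–Kahan theorem gives $\|\hat\Pi-\Pi\|_F\to0$ in probability. It follows that $\hat B\to B$. The law of large numbers gives $\hat\mu\to\mu$ and $\hat V\to V$.

Every entry of $n\Pi$ has modulus at least one. So only $o(n^2)$ entries of $\hat\Pi$ have the wrong sign, and all but $o(n)$ rows contain $o(n)$ such entries. By induction, the $k$ nodes picked in step 3 w.h.p. have such rows and lie in distinct communities. After renaming, $|\hat C_r\triangle C_r|=o(n)$ for all $r$.

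### B. Proof of Theorem 3 (Problem 2)

Condition on a successful first stage, and fix $i\in C_r$ and $s\ne r$. One fresh signal contributes the following amount to the difference between the scores of $r$ and $s$:
$$Y=n^{-1/2}(f(y_i)+o(1))^\top(\Xi+o(1))\,U,\qquad U=\sqrt n\sum_j\beta_jf(y_j).$$
The $o(1)$ terms are deterministic. The weights satisfy $\beta_i=0$, $\sum_j\beta_j=0$, and $\beta_j=O(1/n)$. They are within $o(1)$ in $\ell_1$ of $(\mathbf 1_{C_r}-\mathbf 1_{C_s})/N$.

Thus $\mathbb EU=0$ exactly, and
$$\operatorname{Cov}(f(y_i),U)=n^{-1/2}(kK+o(1)),\qquad\operatorname{Cov}U=2k(I+K)+o(1).$$
By Lemma 1, all moments of $U$ are bounded, and all joint cumulants involving both $f(y_i)$ and $U$ tend to zero. We also have $\operatorname{tr}\Xi K=\operatorname{tr}\Xi(I+K)\Xi=\tau$. Uniformly in $i$ and $s$, we obtain
$$\mathbb EY=\frac{k\tau+o(1)}n,\qquad\mathbb EY^2=\frac{2k\tau+o(1)}n.$$

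The probability that $|Y|>n^{-1/4}$ is smaller than any power of $n$. Truncating at this level therefore preserves both estimates and, w.h.p., changes no score. By Bernstein's inequality, the sum of the truncated variables is nonpositive with probability at most
$$\exp\Big(-(1-o(1))\frac{k\tau\min(m-m_0,n^2)}{4n}\Big)\le n^{-1-\epsilon/2}.$$
A union bound over $i$ and $s$ completes the proof. ∎

## VIII. Discussion

For the systems considered here, the dynamics affect the exact recovery threshold and its critical window only through two numbers, $\rho$ and $J$. When $\rho=1$, pairwise statistics are optimal, but they must include nonlinear functions of the node values. When $\rho\ge2$, the communities can be recoverable even though every pair of symbols is independent.

Several questions remain. Our lower bound requires a noisy finite-alphabet readout, so for raw real-valued signals we obtain only an upper bound. For $\rho\ge2$, we do not know whether the threshold can be attained efficiently. Unequal communities and temporally dependent graphs lack symmetries that our proofs use.

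## Appendix: Proof of Proposition 2

Let $T=\deg h$, and let $h_T$ be the leading coefficient. For each fixed order, Lemma 1 extends to polynomially bounded functions of the $x_i$. Indeed, their moments stay bounded after conditioning on any one of the trees counted in its proof.

For such functions $\phi_1,\phi_2$, let $\mathcal K(\phi_1,\phi_2)$ be the limit of $N$ times the difference between their within-community and across-community covariances. Equivalently, it is the limit of
$$\frac1{k-1}\sum_{j\ne i}(k\mathbf 1_{g_i=g_j}-1)\operatorname{Cov}(\phi_1(x_i),\phi_2(x_j)).$$

Apply (3) with two copies. Their union converges locally to a tree with root $o$, in which each vertex has independent Poisson$(d)$ numbers of children along red and blue edges. Given the colored tree, a vertex $z$ at depth $|z|$ satisfies
$$\mathbb E[k\mathbf 1_{g_o=g_z}-1]=(k-1)\theta^{|z|},\qquad\theta=\frac{a-b}{kd}>0.$$
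Let $x$ and $x'$ be the filter outputs on the red and blue edges, with independent inputs. Bounded moments justify passing to the limit, which gives
$$\mathcal K(\phi_1,\phi_2)=\tfrac12\mathbb E\sum_{1\le|z|\le2T}\theta^{|z|}\big(\phi_1(x_o)-\phi_1(x'_o)\big)\big(\phi_2(x_z)-\phi_2(x'_z)\big).\tag{11}$$

**An even function carries information.** Given the tree, each of the four pairs in (11) is centered Gaussian. Its variances and covariance $(V_1,V_2,R)$ range over a countable set. Therefore
$$\mathcal K(\cos(s\,\cdot),\cos(t\,\cdot))=\sum w(V_1,V_2,R)\,e^{-(s^2V_1+t^2V_2+2stR)/2},$$
with absolutely summable weights that are even in $R$.

Negative contributions come only from pairs of different colors, which have $R=0$. A red path of length $2T$ gives $R=h_T^2\ne0$. So some weight is strictly positive.

For almost every $(s,t)$, the exponents are distinct. Scaling $(s,t)$ then gives the Laplace transform of a nonzero finite signed measure, which cannot vanish identically. By polarization, there is a bounded, continuous, even function $\phi$, centered and of unit limiting variance, with $\lambda'=\mathcal K(\phi,\phi)\ne0$.

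**Comparison with the covariance.** For a unit vector $u$ proportional to $\mathbf 1_{C_1}-\mathbf 1_{C_2}$, we have $\mathbb E|h(\mathbf S)u|^2/c_3\to1+\lambda$. On the limiting tree, a vertex at depth $T$ enters the output at the root with coefficient $\pm h_T$. Its label takes every value with positive probability given the other labels in the ball. Hence $\lambda>-1$.

By the symmetry $x\mapsto-x$, the normalized linear function and $\phi$ are orthonormal. Approximate both by step functions, and use dominated convergence in (11). Randomizing each symbol with probability $\eta'$ multiplies cross-covariances by $(1-\eta')^2$. Fine front ends with small $\eta'$ therefore have two orthonormal features whose diagonal entries of $K$ approach $\lambda$ and $\lambda'$.

Since $\psi$ is convex and nonnegative, $\tau=\operatorname{tr}\psi(K)$ is at least the sum of $\psi$ over these two entries. With $\psi(-1)=\infty$, we get
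$$\sup_{\text{front ends}}\tau\ge\psi(\lambda)+\psi(\lambda')>\psi(\lambda).\tag{12}$$

**The oracle rule.** Normalize $x_i$ to unit variance. For $i\in C_1$, let $Y_i$ be the contribution of one signal to the margin of community 1 over community 2. The computation of Section VII-B gives
$$\mathbb EY_i=\frac{k|\lambda|+o(1)}n,\qquad\operatorname{Var}Y_i=\frac{2k(1+\lambda)+o(1)}n.$$
It also gives a common correlation $o(1)$ between distinct nodes, and $\mathbb E\max_i|Y_i|^3\le n^{-3/2+o(1)}$.

By Lemma 6, the smallest standardized sum is $-(1+o(1))\sqrt{2\log n}$ w.h.p. The mean margin equals $\sqrt{(\alpha k\psi(\lambda)/2+o(1))\log n}$ standard deviations. Thus some margin is negative w.h.p. when $\alpha k\psi(\lambda)<4$. ∎

**The filter $h(\mathbf S)=\mathbf A$.** Here $\operatorname{Cov}(x_i,x_j)=\mathbb E(\mathbf A^2)_{ij}$, and
$$\operatorname{Cov}(x_i^2,x_j^2)=\operatorname{Cov}(\deg i,\deg j)+2\,\mathbb E[(\mathbf A^2)_{ij}^2].$$
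Also $\operatorname{Var}(x_i^2)\to2d^2+3d$. Taking the standardized square as the even function gives
$$\lambda=\frac{\Delta^2}d,\qquad\lambda'=\frac{\Delta+2\Delta^2}{2d^2+3d}.$$
With (12), this gives the orders $\Delta^{-4}$ and $\Delta^{-2}$ stated in Section IV.

## References

[1] T. M. Roddenberry, M. T. Schaub, H.-T. Wai, and S. Segarra, "Exact blind community detection from signals on multiple graphs," arXiv:2001.10944.

[2] M. T. Schaub, S. Segarra, and H.-T. Wai, "Spectral partitioning of time-varying networks with unobserved edges," arXiv:1904.11930.

[3] M. T. Schaub, S. Segarra, and J. N. Tsitsiklis, "Blind identification of stochastic block models from dynamical observations," arXiv:1905.09107.

[4] H.-T. Wai, S. Segarra, A. E. Ozdaglar, A. Scaglione, and A. Jadbabaie, "Blind community detection from low-rank excitations of a graph filter," arXiv:1809.01485.

[5] E. Abbe, A. S. Bandeira, and G. Hall, "Exact recovery in the stochastic block model," *IEEE Trans. Inf. Theory*, 2016.

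[6] E. Mossel, J. Neeman, and A. Sly, "Consistency thresholds for the planted bisection model," *STOC*, 2015.

[7] Q. Berthet, P. Rigollet, and P. Srivastava, "Exact recovery in the Ising blockmodel," arXiv:1612.03880.

[8] M. Ye, "Exact recovery and sharp thresholds of stochastic Ising block model," arXiv:2004.05944.

[9] J. Chevallier and G. Ost, "Community detection for binary graphical models in high dimension," arXiv:2411.15627.

[10] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341.

[11] I. J. Good, "A new formula for cumulants," *Math. Proc. Cambridge Philos. Soc.*, 1975.

[12] L. Saulis and V. A. Statulevičius, *Limit Theorems for Large Deviations*. Kluwer, 1991.

[13] V. Chernozhukov, D. Chetverikov, and K. Kato, "Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors," *Ann. Statist.*, 2013.

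[14] C. Gao, Z. Ma, A. Y. Zhang, and H. H. Zhou, "Achieving optimal misclassification proportion in stochastic block models," *J. Mach. Learn. Res.*, 2017.

[15] R. Vershynin, "How close is the sample covariance matrix to the actual covariance matrix?" *J. Theoret. Probab.*, 2012.
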